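\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diff}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[On stochastic control of an unknown L\'evy process]{On stochastic control of an unknown L\'evy process: regret bounds under Poissonian, Erlang and equidistant intervention}
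\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noba and Yamazaki proved that a periodic barrier strategy is optimal when a known L\'evy process is controlled at Poisson arrival times under a convex running cost. We determine how much of this optimality survives when the process is unknown apart from a bound on its second moment, is seen only at the control opportunities, and $n$ past increments are available. For a piecewise linear running cost with one kink, such as $|x|$, the minimax regret over all strategies is of order $n^{-1/2}$ for Poisson times, $n^{-3/(2k)}$ for Erlang times with $k\geq4$ phases, and $1/\log n$ for equidistant times. If the Gaussian coefficient has a positive lower bound, and the moment bound is large enough relative to it, the orders are $n^{-1}$, $n^{-2/k}$ (for $k\geq 3$) and $1/(\log n)^2$. Barrier strategies attain these rates, and the upper bounds hold for convex Lipschitz costs.
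\\
\noindent\small{AMS 2020 Subject Classifications: 60G51, 93E20, 62M05, 90B05}
\end{abstract}

\maketitle

\section{Introduction}\label{sec_intro}

An optimal strategy in stochastic control depends on the law of the state process, and in applications this law has to be inferred from past records. When the process is seen only at the moments at which it can be controlled, the timing of these moments plays two roles. It restricts what the decision maker can do, and it determines what the decision maker can learn.

In the Poissonian models introduced by Wang \cite{Wang} and Dupuis and Wang \cite{DW}, these moments are the arrivals of an independent Poisson process. This is the first member of the Erlang family of clocks, which approaches equidistant times as the number of phases grows. Such clocks are widely used as tractable substitutes for the discrete-time model; see \cite{ACT,Carr}.

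The problem considered here is to add a nondecreasing process $R$ to a L\'evy process so as to minimize $\E[\int_0^\infty e^{-qt}f(U_t)\diff t+C\int_0^\infty e^{-qt}\diff R_t]$, where $U$ is the controlled process and $f$ is convex. Noba and Yamazaki \cite{NY}, extending \cite{NY23,PYB}, solved its Poissonian version for L\'evy processes with jumps of both signs. It is optimal to raise the process to a level $b^*$ each time it is found below that level. The level is a root of
\begin{equation}\label{eq_NY}
\E\left[\int_0^\infty e^{-qt}f'_+(U^b_t)\diff t\right]+C=0,
\end{equation}
where $U^b$ is started at $b$ and controlled with the barrier $b$.

The rule \eqref{eq_NY} has the same form for every process it covers, and in \cite[Section 6]{NY} it is evaluated by sample averages. Two improvements therefore suggest themselves. One is to drop the knowledge of the law and use the observed increments instead. The other is to pass to Erlang times and then to the equidistant times that the Poissonian model is meant to approximate. Each improvement is possible on its own. The objective of this paper is to show that they cannot be combined without a severe loss, and to determine that loss.

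Suppose that $n$ past increments are available and that the process is only known to satisfy $\E[X_1^2]\leq M^2$ and to have Gaussian coefficient at least $\sigma_0\geq0$. The regret of a strategy is its cost minus the optimal cost for the true process. For $f(x)=c_+x^++c_-x^-$, and for $M$ at least a constant multiple of $\sigma_0$, we show that the minimax regret has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
 & Poisson & Erlang, $k$ phases & equidistant\\ \hline
$\sigma_0=0$ & $n^{-1/2}$ & $n^{-\min\{1/2,\,3/(2k)\}}$ & $(\log n)^{-1}$\\
$\sigma_0>0$ & $n^{-1}$ & $n^{-\min\{1,\,2/k\}}$ & $(\log n)^{-2}$
\end{tabular}
\end{center}
There are two exceptions, $k=3$ in the first row and $k=2$ in the second, where our upper bounds exceed the listed lower bounds by factors $\sqrt{\log n}$ and $\log n$. The lower bounds apply to all strategies, including those that keep learning while they control. The upper bounds are attained by barrier strategies. In the first row, a regret of $\varepsilon$ thus requires of the order of $\varepsilon^{-2}$ observations in the Poissonian model, and exponentially many in $1/\varepsilon$ in the equidistant one.

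The reason is that the running cost accrues between observations. Poisson arrivals sample the process exactly as the cost does \cite{Wolff}, whereas equidistant ones do not. Our main example is a pair of L\'evy processes. The first lives on a lattice $\delta\Z$. The second lives on a lattice that slides by one span per unit of time, and so returns to $\delta\Z$ at each observation. The laws of their observed increments differ by $O(e^{-c/\delta^2})$ in total variation, but every strategy that fails to tell them apart loses at least $c\delta^2$ on one of them.

Several lines of earlier work are close to this paper. Christensen, Strauch and Trottner \cite{CST} construct data-driven strategies for diffusions and L\'evy processes from continuous observations, and Pang, Yao and Yin \cite{PYY} treat Brownian reflection with unknown parameters. In data-driven inventory theory (see \cite{CM,LRS,QSZ}), the rates $n^{-1/2}$ and $n^{-1}$ are well known. There the cost is charged at the review times, so the difficulty above does not arise; our Poisson column is the analogue of those results. Logarithmic rates for estimating the L\'evy triplet from equidistant observations are due to Neumann and Rei\ss{} \cite{NR} and Gugushvili \cite{Gug}, among others. They do not imply a bound on the regret, because a good strategy does not require a good estimate of the triplet. The benefits of irregular and Poisson sampling appear in \cite{Kap,RBM} and, for spectral aliasing, already in \cite{SS}. To our knowledge, the Erlang and equidistant rates above and the sliding lattice example are new. Techniques taken from other work are credited where they are used.

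Section \ref{sec_problem} formulates the problem, and Section \ref{sec_barrier} solves it for a known process and expresses the regret. The lower bounds are proved in Section \ref{sec_lower} and the upper bounds in Section \ref{sec_upper}. Section \ref{sec_conclusion} contains concluding remarks, and the appendix contains the proofs of four auxiliary lemmas. We write $h'_+$ for a right derivative, $\|\cdot\|$ for the supremum norm, and $d(P,Q):=\sup_E|P(E)-Q(E)|$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the problem, including $k$, but not on $n$ or on the unknown process.

\section{Problem}\label{sec_problem}

Let $X$ be a real L\'evy process with $X_0=0$, Gaussian coefficient $\sigma\geq0$, L\'evy measure $\Pi$ and characteristic exponent $\Psi$, so that $\E[e^{iuX_t}]=e^{-t\Psi(u)}$. The control opportunities are $T_j:=\tau_1+\dots+\tau_j$, $j\geq1$, and we put $T_0:=0$. The $\tau_j$ are i.i.d.\ copies of a random variable $\tau$, independent of $X$, and time is measured so that $\E[\tau]=1$. The law of $\tau$ is indexed by $k\in\N\cup\{\infty\}$. For $k<\infty$ it has the Erlang density
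\[
p_k(t):=\frac{k^kt^{k-1}e^{-kt}}{(k-1)!},\qquad t>0,
\]
and for $k=\infty$ we set $\tau\equiv1$. The model of \cite{NY} is the case $k=1$.

At time $T_j$ the decision maker observes $\tau_j$ and $\xi_j:=X_{T_j}-X_{T_{j-1}}$. Nothing else is observed; in particular, the accrued cost is not. We denote the law of $(\tau,\xi):=(\tau,X_\tau)$ by $Q$. At time zero there is also a record $\mathcal D_n=(\tau_i',\xi_i')_{1\leq i\leq n}$ with law $Q^n$, independent of $X$ and of the clock. Such a record can be recovered from any earlier operation of the system by subtracting the controls that were applied.

A \emph{strategy} $\pi$ is a sequence of nonnegative Borel functions $\pi_j$. For an initial value $x\in\R$, the control and the controlled process are
\[
R^\pi_t:=\sum_{j\geq1:\,T_j\leq t}\pi_j(\mathcal D_n,\tau_1,\xi_1,\dots,\tau_j,\xi_j),\qquad U^\pi_t:=x+X_t+R^\pi_t.
\]
Allowing an independent randomization changes nothing below. Given $q>0$, $C\in\R$ and $f:\R\to\R$, the cost is
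\[
v_\pi(x):=\E\left[\int_0^\infty e^{-qt}f(U^\pi_t)\diff t+C\int_0^\infty e^{-qt}\diff R^\pi_t\right],
\]
with $v_\pi(x):=\infty$ if $\E[\int_0^\infty e^{-qt}\diff R_t^\pi]=\infty$. The value function $v(x):=\inf_\pi v_\pi(x)$ is what can be achieved when $\pi$ is chosen with knowledge of the law of $X$.

\begin{assumption}[Assumption on $f$ and $C$]\label{ass_f}
The function $f$ is convex and Lipschitz, and $f'_+(-\infty)<-Cq<f'_+(\infty)$.
\end{assumption}

\begin{assumption}[Assumption on $X$]\label{ass_X}
For given constants $M>0$ and $\sigma_0\in[0,M]$, the process $X$ belongs to the class $\cC(\sigma_0,M)$ of L\'evy processes with $\sigma\geq\sigma_0$ and $\E[X_1^2]\leq M^2$.
\end{assumption}

Both assumptions are in force throughout. Note that $\E[X_t^2]\leq M^2(t+t^2)$. We study the \emph{minimax regret}
\[
\cR_n(x):=\inf_\pi\sup_{X\in\cC(\sigma_0,M)}\{v_\pi(x)-v(x)\}
\]
and compare it with
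\begin{equation}\label{eq_rates}
r_n:=\begin{cases}
n^{-\min\{1/2,\,3/(2k)\}}, & \sigma_0=0,\ k<\infty,\\
(\log n)^{-1}, & \sigma_0=0,\ k=\infty,\\
n^{-\min\{1,\,2/k\}}, & \sigma_0>0,\ k<\infty,\\
(\log n)^{-2}, & \sigma_0>0,\ k=\infty.
\end{cases}
\end{equation}

\begin{remark}\label{rem_normal}
We have $\int_0^\infty e^{-qt}\diff R^\pi_t=q\int_0^\infty e^{-qt}(U^\pi_t-x-X_t)\diff t$. Hence replacing $f(y)$ by $f(y)+Cqy$ and $C$ by $0$ changes the costs of all strategies by the same amount. After multiplying by a constant, we may and do assume in the rest of the analysis that $C=0$, that $f$ is $1$-Lipschitz, and that $f(y)\geq c|y|-K$.
\end{remark}

\section{Periodic barrier strategies}\label{sec_barrier}

Write $Y_j:=U^\pi_{T_j}$, and let $Y_j^-:=Y_{j-1}+\xi_j$ be the position just before the $j$-th control. The periodic barrier strategy $\pi^b$ is given by $Y_j=Y_j^-\vee b$, and its cost is denoted by $v_b$. In this section the process is known. The argument is the classical one for base-stock policies \cite{BGG}, arranged so that the constants are uniform in $X$.

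For a finite measure $\mu$ and a function $h$, put
\[
\mu h(y):=\int h(y+z)\mu(\diff z),\qquad \mu^\circ h(y):=\int(h(y+z)-h(y))\mu(\diff z),\qquad \cM h(y):=\inf_{l\geq0}h(y+l).
\]
With $a(t):=e^{-qt}\p(\tau>t)$ and $\beta:=\E[e^{-q\tau}]<1$, define
\[
\alpha(\diff z):=\int_0^\infty a(t)\p(X_t\in\diff z)\diff t,\qquad \nu(\diff z):=\E[e^{-q\tau};\xi\in\diff z].
\]
Their masses are $(1-\beta)/q$ and $\beta$, and their first two absolute moments are at most $K$. The measure $\nu$ is a weighted law of the observations, while $\alpha$ describes the process between them. For $k=1$ the two coincide. The Fourier transform of $\alpha$ is $A(\Psi(u))$, where, for $\re\lambda\geq0$,
\begin{equation}\label{eq_A}
A(\lambda):=\int_0^\infty a(t)e^{-\lambda t}\diff t=\frac{1-\E[e^{-(q+\lambda)\tau}]}{q+\lambda},\qquad |A(\lambda)|\leq\frac1{q+\re\lambda}.
\end{equation}
Set $G:=\alpha f$ and $g:=\alpha f'_+$. Finally, let $h_0:=((1-\beta)f+\beta\cM f)/q$, and let $\mathcal S$ be the complete metric space of continuous functions $h$ with $\|h-h_0\|<\infty$, under the supremum distance.

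\begin{proposition}\label{prop_known}
The value function is convex and $1/q$-Lipschitz, and it is the unique solution in $\mathcal S$ of $v=G+\nu\cM v$. Its right derivative $w:=v'_+$ satisfies
\begin{equation}\label{eq_w}
w=g+\nu w^+.
\end{equation}
There is a constant $B$, common to all $X\in\cC(\sigma_0,M)$, such that $v$ has a minimizer $b^*\in[-B,B]$. With $D(y):=v(y)-v(b^*)$, we have, for all $x,b\in\R$ and all strategies $\pi$,
\begin{align}
v_b(x)-v(x)&\leq\frac{\beta}{1-\beta}D(b),\label{eq_reg_up}\\
v_\pi(x)-v(x)&\geq\E\left[e^{-q\tau_1}D(Y_1);\,x+\xi_1<-B\right].\label{eq_reg_low}
\end{align}
In particular, $\pi^{b^*}$ is optimal.
\end{proposition}

\begin{proof}
Let $\mathcal Th:=G+\nu\cM h$. Since $\cM h_0=\cM f/q$, we have $\mathcal Th_0-h_0=\alpha^\circ f+\nu^\circ\cM f/q$, which is bounded by $K$. The map $\cM$ does not increase supremum distances, so $\mathcal T$ is a $\beta$-contraction of $\mathcal S$. It preserves the closed set of convex $1/q$-Lipschitz functions, which contains $h_0$. Its fixed point $\tilde v$ thus lies in this set, and $\|\tilde v-h_0\|\leq K$. As $h_0(y)\geq c|y|-K$, the function $\tilde v$ has a minimizer $b^*$ in a fixed interval $[-B,B]$, and $\cM\tilde v(y)=\tilde v(y\vee b^*)$.

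By the independence of the increments, $v_\pi(x)=\sum_{j\geq0}\E[e^{-qT_j}G(Y_j)]$ and $\E[e^{-qT_j}\nu\cM\tilde v(Y_j)]=\E[e^{-qT_{j+1}}\cM\tilde v(Y^-_{j+1})]$. If $v_\pi(x)<\infty$, then $\sum_j\E[e^{-qT_j}|Y_j|]<\infty$, because $G(y)\geq c|y|-K$. We may then substitute $G=\tilde v-\nu\cM\tilde v$ and rearrange, which gives
\begin{equation}\label{eq_identity}
v_\pi(x)-\tilde v(x)=\sum_{j\geq1}\E\left[e^{-qT_j}\big(\tilde v(Y_j)-\tilde v(Y_j^-\vee b^*)\big)\right].
\end{equation}
Every integrand is nonnegative since $Y_j\geq Y_j^-$, and all of them vanish for $\pi^{b^*}$. Barrier strategies have finite cost, because for them $|Y_j|\leq|x|+|b|+\sum_{i\leq j}|\xi_i|$. Hence $\tilde v=v$.

Keeping only $j=1$ in \eqref{eq_identity} gives \eqref{eq_reg_low}. The difference $v(y\vee b)-v(y\vee b^*)$ vanishes if $y\geq b\vee b^*$. Otherwise $y\vee b$ lies between $b$ and $b^*$, and the difference is at most $D(b)$ by convexity. This gives \eqref{eq_reg_up}. Taking right derivatives in $v=G+\nu\cM v$ gives \eqref{eq_w}.
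\end{proof}

\begin{remark}
The identity \eqref{eq_identity} also holds if $Y_j$ depends on the whole path of $X$ up to $T_j$. For $k=1$, the function $v$ is therefore the value function of \cite{NY}.
\end{remark}

We conclude this section with some consequences of \eqref{eq_w}. For two processes $X^0$ and $X^1$, we attach the subscripts $0$ and $1$ to the objects above and write $\Delta w:=w_1-w_0$ and $\Delta g:=g_1-g_0$.

\begin{lemma}\label{lem_compare}
Let $\Lambda$ be $\R$ or a lattice $\delta\Z$.
\begin{enumerate}
\item[(i)] If $\nu$ is carried by $\Lambda$ and $\ell\geq0$, then
\[
\sup_{y\in\Lambda}\{w(y+\ell)-w(y)\}\leq(1-\beta)^{-1}\sup_{y\in\Lambda}\{g(y+\ell)-g(y)\}.
\]
\item[(ii)] If $\nu_0$ is carried by $\Lambda$, then on $\Lambda$
\begin{align}
|\Delta w-\Delta g|&\leq K\Big(\sup_\Lambda\nu_0|\Delta g|+d(Q_0,Q_1)\Big),\label{eq_two_sided}\\
\Delta w-\Delta g&\leq K\Big(\sup_\Lambda(\Delta g)^++d(Q_0,Q_1)\Big).\label{eq_one_sided}
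\end{align}
\item[(iii)] If $X^1_t$ stochastically dominates $X^0_t$ for every $t$, then $\Delta w\geq\Delta g\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq_w}, because $y\mapsto y^+$ is $1$-Lipschitz and $\nu$ has mass $\beta$. Next,
\begin{equation}\label{eq_diff}
\Delta w-\Delta g=\nu_0(w_1^+-w_0^+)+(\nu_1-\nu_0)w_1^+,
\end{equation}
and the last term has modulus at most $d(Q_0,Q_1)/q$. Insert $|w_1^+-w_0^+|\leq|\Delta g|+|\Delta w-\Delta g|$, take suprema over $\Lambda$, and use $\beta<1$ to obtain \eqref{eq_two_sided}. In the same way, $w_1^+-w_0^+\leq(\Delta g)^++(\Delta w-\Delta g)^+$ gives \eqref{eq_one_sided}. In (iii), both $\Delta g$ and the last term of \eqref{eq_diff} are nonnegative. Hence $\|(\Delta w)^-\|\leq\beta\|(\Delta w)^-\|$, so $\Delta w\geq0$, and then \eqref{eq_diff} gives $\Delta w\geq\Delta g$.
\end{proof}

\begin{lemma}\label{lem_curv}
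If $\sigma_0>0$, then $w$ is $K$-Lipschitz, and $w(y')-w(y)\geq c(y'-y)$ for $-B\leq y\leq y'\leq B$.
\end{lemma}

\begin{proof}
The variable $X_t$ is the sum of an $N(0,\sigma_0^2t)$ variable and an independent variable with second moment at most $M^2(t+t^2)$. Its density is thus at most $Kt^{-1/2}$. By Chebyshev's inequality, this density is also bounded away from zero on each compact set, uniformly in $X$ and $t\in[1/4,1/2]$. So the density of $\alpha$ is bounded, and is bounded away from zero on compact sets. Now $g(y')-g(y)=\int\alpha([z-y',z-y))f''(\diff z)$, where $f''$ is a finite nonzero measure, and hence both claims hold for $g$. They pass to $w$ by Lemma \ref{lem_compare}(i) and because $w-g=\nu w^+$ is nondecreasing.
\end{proof}

\section{Lower bounds for all strategies}\label{sec_lower}

The following theorem is our main result.

\begin{theorem}\label{thm_lower}
Let $k\in\N\cup\{\infty\}$ and $f(y)=c_+y^++c_-y^-$ with $-c_-<-Cq<c_+$. There is a constant $M_0$, depending only on $f$, $C$, $q$ and $k$, such that whenever $M\geq M_0\sigma_0$,
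\[
\liminf_{n\to\infty}\frac{\cR_n(x)}{r_n}>0,\qquad x\in\R.
\]
In particular, when $\sigma_0=0$ this holds for every $M>0$.
\end{theorem}

The rest of the section is devoted to its proof, and constants may now depend on $x$. By Remark \ref{rem_normal}, we may take $f(y)=(1-\kappa)y^++\kappa y^-$ with $\kappa\in(0,1)$, so that
\begin{equation}\label{eq_g}
g(y)=\int_0^\infty a(t)\big(\p(X_t\geq-y)-\kappa\big)\diff t.
\end{equation}
We shall use the mean of the process to move the optimal barrier to a prescribed place. The next lemma, proved in Appendix \ref{app_sign}, makes this possible.

\begin{lemma}\label{lem_sign}
There is $m_0>1$, depending only on $\kappa$, $q$ and $k$, such that the following holds whenever ${\rm Var}(X_1)\leq4$. If $\E[X_1]\geq m_0-1$, then $w>0$ on $[-1,1]$. If $\E[X_1]\leq1-m_0$, then $w<0$ on $[-1,1]$.
\end{lemma}

Set $M_0:=m_0+3$. Since $f$ is positively homogeneous, multiplying $x$, $X$ and the controls by a positive constant multiplies the regret by that constant. It is therefore enough to treat $\sigma_0\in\{0,1\}$ and $M=M_0$.

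\subsection{Three pairs of processes}
Let $I:=[-\pi,\pi]$ if $\sigma_0=0$ and $I:=\R$ if $\sigma_0=1$. Define
\[
\psi(\theta):=\frac{\sigma_0\theta^2}2+2\sum_{j\geq1}j^{-6}(1-\cos j\theta).
\]
Then $\psi(\theta)\geq c\theta^2$ on $I$, and $\varsigma^2:=\psi''(0)\in(0,4)$. For $0<\delta\leq\delta_0:=1/(2m_0+2)$ and $|m|\leq m_0$, let $X^0$ have the exponent
\[
\Psi_0(u):=\delta^{-2}\psi(\delta u)-im\delta^{-1}\sin(\delta u).
\]
It is the sum of $\sigma_0$ times a Brownian motion and a compound Poisson process whose jumps $\pm\delta j$ have rates $\delta^{-2}(j^{-6}\pm\frac{\delta m}21_{\{j=1\}})$. Its mean is $m$ and its variance is $\varsigma^2$. We put $\Lambda:=\delta\Z$ if $\sigma_0=0$ and $\Lambda:=\R$ if $\sigma_0=1$.

Fix two real, odd, $2\pi$-periodic $C^\infty$ functions $s_1$ and $s_2$ such that
\[
s_1(\theta)=0\quad\text{and}\quad s_2(\theta)=\theta\qquad\text{for }|\theta|\leq1,
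\]
and $s_1\not\equiv0$. Their $j$-th sine coefficients are $O(j^{-6})$, and we scale $s_1$ so that its coefficients have modulus at most $j^{-6}$. The second process $X^1$ is defined in one of three ways:
\begin{align*}
&\text{(I)}&\Psi_1(u)&:=\Psi_0(u)-i(2n)^{-1/2}\delta^{-1}\sin(\delta u),\\
&\text{(II)}&\Psi_1(u)&:=\Psi_0(u)-i\delta^{-2}s_1(\delta u),\\
&\text{(III)}&\Psi_1(u)&:=\Psi_0(u)+is_2(\delta u)-i\delta u\qquad(\text{only for }\sigma_0=0,\ k=\infty).
\end{align*}
Subtracting $i\lambda\sin(\delta ju)$ from an exponent adds $\pm\lambda/2$ to the rates of the jumps $\pm\delta j$. All rates remain positive, in case (III) once $\delta$ is small. So $X^0$ and $X^1$ are L\'evy processes in $\cC(\sigma_0,M_0)$.

In case (I) the mean $m$ is replaced by $m+(2n)^{-1/2}$. In cases (II) and (III) we have $\Psi_1=\Psi_0$ on $[-1/\delta,1/\delta]$, so the mean and variance do not change. Case (III) is the sliding lattice. There $X^1_t=\delta(t+\tilde Z_t)$ for an integer-valued process $\tilde Z$, and so $X^1_1\in\delta\Z$.

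For each of these processes, $m$ affects only the Poisson numbers of jumps of sizes $\pm\delta$. Hence, for bounded Borel $h$,
\begin{equation}\label{eq_dm}
\frac{\partial}{\partial m}\E[h(X^i_t)]=\frac t{2\delta}\E\big[h(X^i_t+\delta)-h(X^i_t-\delta)\big].
\end{equation}
The characteristic functions $\phi^i_t$ of $X^i_t/\delta$ satisfy
\begin{equation}\label{eq_decay}
|\phi^i_t(\theta)|\leq e^{-ct\theta^2/\delta^2},\qquad\theta\in I.
\end{equation}
By Fourier inversion, the density of $X^0_t/\delta$, with respect to counting measure if $\sigma_0=0$ and Lebesgue measure if $\sigma_0=1$, is at most $K\delta t^{-1/2}$. The same bound holds for $\tilde Z_t$.

The device of letting two exponents agree on a long interval is taken from statistics for L\'evy processes. The proof of the next lemma, in Appendix \ref{app_tv}, follows Jacod and Rei\ss{} \cite{JR}.

\begin{lemma}\label{lem_tv}
In cases {\rm(II)} and {\rm(III)}, $d(Q_0,Q_1)\leq K\E[e^{-c\tau/\delta^2}]$, uniformly in $m$ and $\delta$.
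\end{lemma}

We now choose $\delta$. In case (I) take $\delta:=\delta_0$. In cases (II) and (III) take
\begin{equation}\label{eq_delta}
\delta^2:=c_0n^{-1/k}\quad\text{if }k<\infty,\qquad\delta^2:=c_0/\log n\quad\text{if }k=\infty.
\end{equation}
Since $\E[e^{-\lambda\tau}]$ equals $(1+\lambda/k)^{-k}$ or $e^{-\lambda}$, we can fix $c_0>0$ so small that $d(Q_0,Q_1)\leq1/(2n)$ for large $n$.

For case (I), recall that the relative entropy of a Poisson law of mean $\lambda'$ with respect to one of mean $\lambda$ is at most $(\lambda'-\lambda)^2/\lambda$. Apply this, given $\tau$, to the numbers of jumps of sizes $\pm\delta$. It shows that the relative entropy of $Q_1$ with respect to $Q_0$ is at most $\E[\tau]/(2n)=1/(2n)$. Using Pinsker's inequality in case (I), we obtain in all three cases, for large $n$,
\begin{equation}\label{eq_close}
d(Q_0^n,Q_1^n)\leq\tfrac12\qquad\text{and}\qquad d(Q_0,Q_1)\leq n^{-1/2}.
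\end{equation}

\subsection{From slopes to regret}
The next result adapts Le Cam's two-point method (see \cite[Chapter 2]{Tsy}) to the control problem.

\begin{proposition}\label{prop_two}
Consider one of the cases {\rm(I)--(III)}. Suppose that for all large $n$ there are $y_0\in[-1,1]$ and $\varepsilon,\ell>0$, which may depend on $n$, such that for all $|m|\leq m_0$,
\begin{equation}\label{eq_sep}
|\Delta w(y_0)|\geq4\varepsilon\qquad\text{and}\qquad w_i(y_0+\ell)-w_i(y_0)\leq\varepsilon,\quad i=0,1.
\end{equation}
Then $\cR_n(x)\geq c\varepsilon\ell$ for all large $n$.
\end{proposition}

\begin{proof}
By \eqref{eq_dm}, and by \eqref{eq_two_sided} on $\R$ applied to two values of $m$, the map $m\mapsto w_0(y_0)+w_1(y_0)$ is continuous. By Lemma \ref{lem_sign} it is negative at $-m_0$ and positive at $m_0$. Fix $m$ at which it vanishes. By \eqref{eq_sep}, on $[y_0,y_0+\ell]$ one of $w_0,w_1$ is at least $\varepsilon$ and the other is at most $-\varepsilon$. By convexity, the corresponding functions $D_i(y)$ are at least $\varepsilon(y-y_0)^+$ and $\varepsilon(y_0+\ell-y)^+$, respectively. Therefore
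\begin{equation}\label{eq_sumD}
D_0(y)+D_1(y)\geq\varepsilon\ell,\qquad y\in\R.
\end{equation}

Let $E:=\{\tau\leq2,\ x+\xi<-B\}$. We claim that $Q_0(E)\geq c$ for large $n$. In case (I), $Q_0(E)$ is a positive continuous function of $m$ that does not involve $n$. In the other cases, along any subsequence on which $m$ converges to some $\bar m$, the law of $X^0_t$ converges to $N(\bar mt,\varsigma^2t)$ for every $t>0$. Since $\p(\tau\leq2)\geq1/2$, the claim follows.

Let $\pi$ be any strategy. The position $Y_1$ is the same function of $(\mathcal D_n,\tau_1,\xi_1)$ under both processes. Both laws of this vector dominate the measure $(Q_0^n\wedge Q_1^n)\otimes(Q_0\wedge Q_1)$. By \eqref{eq_reg_low} and \eqref{eq_sumD}, the sum of the two regrets is at least
\[
e^{-2q}\,\varepsilon\ell\,\big(1-d(Q_0^n,Q_1^n)\big)\big(Q_0(E)-d(Q_0,Q_1)\big).
\]
The result now follows from \eqref{eq_close}.
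\end{proof}

\begin{remark}\label{rem_ell}
In cases {\rm(I)} and {\rm(II)}, with $y_0\in\Lambda$, the second condition in \eqref{eq_sep} is easy to meet. If $\sigma_0=0$, both processes live on $\delta\Z$, so $w_i$ is constant on $[y_0,y_0+\delta)$ by \eqref{eq_g} and Lemma \ref{lem_compare}(i); we take $\ell=\delta/2$. If $\sigma_0=1$, we take $\ell=c\varepsilon$ by Lemma \ref{lem_curv}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
All estimates below are uniform in $|m|\leq m_0$. We shall use the following inversion formula. Put $\chi(\theta):=1-e^{-i\theta}$ if $\sigma_0=0$ and $\chi(\theta):=i\theta$ if $\sigma_0=1$. Let $\mu$ be a finite signed measure on $\Lambda/\delta$ with total mass zero, finite first moment and Fourier transform $\hat\mu$. Its tail function on $\Lambda/\delta$ has transform $\hat\mu/\chi$. If this is integrable on $I$, and $\mu$ has no atoms when $\sigma_0=1$, then
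\begin{equation}\label{eq_inv}
\mu([-z,\infty))=\frac1{2\pi}\int_Ie^{iz\theta}\frac{\hat\mu(\theta)}{\chi(\theta)}\diff\theta,\qquad z\in\Lambda/\delta.
\end{equation}

(i) \emph{Case {\rm(I)}.} By \eqref{eq_dm}, $X^1_t$ stochastically dominates $X^0_t$. Moreover,
\[
\frac{\partial}{\partial m}g_0(0)=\frac1{2\delta_0}\int_0^\infty ta(t)\p(-\delta_0\leq X^0_t<\delta_0)\diff t,
\]
which extends to a positive continuous function of $m\in[-m_0-1,m_0+1]$. Lemma \ref{lem_compare}(iii) gives $\Delta w(0)\geq\Delta g(0)\geq cn^{-1/2}$. By Proposition \ref{prop_two} and Remark \ref{rem_ell},
\begin{equation}\label{eq_low1}
\cR_n(x)\geq cn^{-1/2}\quad(\sigma_0=0),\qquad\cR_n(x)\geq cn^{-1}\quad(\sigma_0=1).
\end{equation}

(ii) \emph{Case {\rm(II)}, with $2\leq k\leq\infty$.} By \eqref{eq_g} and \eqref{eq_inv}, for $z\in\Lambda/\delta$,
\[
\frac{\Delta g(\delta z)}{\delta^2}=\frac1{2\pi}\int_Ie^{iz\theta}\,\Gamma_\delta(\theta)\diff\theta,\qquad
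\Gamma_\delta(\theta):=\frac{A(\Psi_1(\theta/\delta))-A(\Psi_0(\theta/\delta))}{\delta^2\chi(\theta)}.
\]
The function $\Gamma_\delta$ vanishes for $|\theta|\leq1$. On the rest of $I$, \eqref{eq_A} shows that $|\Gamma_\delta(\theta)|\leq K|\theta|^{-3}$ and that, as $\delta\to0$,
\[
\Gamma_\delta(\theta)\to\Gamma(\theta):=\frac1{\chi(\theta)}\left(\frac1{\psi(\theta)-is_1(\theta)}-\frac1{\psi(\theta)}\right).
\]
By dominated convergence,
\[
\Delta g(\delta z)=\delta^2(\gamma(z)+o(1))\quad\text{uniformly in }z\in\Lambda/\delta,\qquad\gamma(z):=\frac1{2\pi}\int_Ie^{iz\theta}\Gamma(\theta)\diff\theta.
\]
The set $\Lambda/\delta$ is $\Z$ or $\R$, and $\gamma$ does not depend on $\delta$ or $m$. Since $s_1\not\equiv0$, there is $z_0\in\Lambda/\delta$ with $\gamma(z_0)\neq0$. Also $\gamma$ vanishes at infinity, by the Riemann--Lebesgue lemma.

By the density bound after \eqref{eq_decay}, and because $\E[\tau^{-1/2}]<\infty$, every interval of length $2N\delta$ with $N\geq1$ has $\nu_0$-measure at most $KN\delta$. Hence
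\[
\delta^{-2}\sup_\Lambda\nu_0|\Delta g|\leq o(1)+\sup_{|z|>N}|\gamma(z)|+KN\delta.
\]
Letting $\delta\to0$ and then $N\to\infty$ shows that the left side tends to zero. Since $k\geq2$, we also have $d(Q_0,Q_1)\leq1/n=o(\delta^2)$. Now \eqref{eq_two_sided} gives $|\Delta w(\delta z_0)|\geq c\delta^2$. By Proposition \ref{prop_two} and Remark \ref{rem_ell},
\begin{equation}\label{eq_low2}
\cR_n(x)\geq c\delta^3\quad(\sigma_0=0),\qquad\cR_n(x)\geq c\delta^4\quad(\sigma_0=1).
\end{equation}

(iii) \emph{Case {\rm(III)}.} Here $a(t)=e^{-qt}1_{\{t<1\}}$. For $0\leq t<1$ and $j\in\Z$, the event $\{X^1_t\geq-\delta j\}$ equals $\{\tilde Z_t\geq-j\}$. The characteristic function of $\tilde Z_t$ is $\phi^0_t(\theta)e^{-its_2(\theta)}$. By \eqref{eq_inv},
\[
\p(X^1_t\geq-\delta j)-\p(X^0_t\geq-\delta j)=\frac1{2\pi}\int_{-\pi}^\pi e^{ij\theta}\phi^0_t(\theta)\,\frac{e^{-its_2(\theta)}-1}{1-e^{-i\theta}}\diff\theta.
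\]
The last fraction equals $-t+O(t|\theta|)$, and $\int_{-\pi}^\pi t|\theta||\phi^0_t(\theta)|\diff\theta\leq K\delta^2$ by \eqref{eq_decay}. Thus, uniformly in $j$,
\begin{equation}\label{eq_alias}
\Delta g(\delta j)=-\int_0^1te^{-qt}\,\p(X^0_t=-\delta j)\diff t+O(\delta^2).
\end{equation}
Furthermore,
\[
\delta^{-1}\p(X^0_t=0)=\frac1{2\pi}\int_{|u|\leq\pi/\delta}e^{-t\Psi_0(u)}\diff u.
\]
By \eqref{eq_decay} and dominated convergence, this tends to the $N(mt,\varsigma^2t)$ density at zero, uniformly in $m$ and $t\in[1/2,1]$. So \eqref{eq_alias} gives $\Delta g(0)\leq-c\delta$, and also $\Delta g\leq K\delta^2$ on $\delta\Z$. By \eqref{eq_one_sided}, there is a constant $c_1>0$ such that
\[
\Delta w(0)\leq-4c_1\delta\qquad\text{for large }n.
\]

It remains to verify the second condition in \eqref{eq_sep} for $y_0=0$ and $\varepsilon=c_1\delta$. As in Remark \ref{rem_ell}, $w_0$ is constant on $[0,\delta)$. For $0<r\leq1/2$ and $j\in\Z$,
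\[
g_1(\delta j+r\delta)-g_1(\delta j)=\int_{1-r}^1e^{-qt}\,\p(\tilde Z_t=-j-1)\diff t\leq Kr\delta.
\]
Since $\nu_1$ is carried by $\delta\Z$, Lemma \ref{lem_compare}(i) gives $w_1(r\delta)-w_1(0)\leq Kr\delta$. We may therefore take $\ell=r\delta$ with a small fixed $r$. Proposition \ref{prop_two} yields
\begin{equation}\label{eq_low3}
\cR_n(x)\geq c\delta^2\qquad(\sigma_0=0,\ k=\infty).
\end{equation}

With $\delta$ as in \eqref{eq_delta}, the largest of the applicable bounds \eqref{eq_low1}, \eqref{eq_low2} and \eqref{eq_low3} is at least $cr_n$ in every case.
\end{proof}

\begin{remark}
Theorem \ref{thm_lower} remains true if the class is restricted to processes that satisfy \cite[Assumption 2.2]{NY}, namely those that have an exponential moment and are not driftless compound Poisson processes. Indeed, fix $n$ and the pair chosen in Proposition \ref{prop_two}. Delete from both processes the jumps of modulus larger than $N$, and add an independent Brownian motion of variance $1/N$. For large $N$ the new processes are in $\cC(\sigma_0,M_0)$. As $N\to\infty$, the functions $D_i$ converge uniformly by the contraction property, the distances in \eqref{eq_close} increase by at most $o(1)$, and $Q_0(E)$ decreases by at most $o(1)$. The final estimate in the proof of Proposition \ref{prop_two} therefore survives.
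\end{remark}

\begin{remark}
A small random jitter of the equidistant times does not restore a polynomial rate. Let $\tau$ have any law with mean one and $\tau\geq t_0>0$. Proposition \ref{prop_known}, Lemma \ref{lem_compare}, the Lipschitz bound in Lemma \ref{lem_curv} and the treatment of case {\rm(II)} apply unchanged, with $\delta^2=c_0/\log n$. Under the remaining hypotheses of Theorem \ref{thm_lower}, \eqref{eq_low2} gives $\cR_n(x)\geq c(\log n)^{-3/2}$ if $\sigma_0=0$, and $\cR_n(x)\geq c(\log n)^{-2}$ if $\sigma_0>0$.
\end{remark}

\section{Upper bounds by estimated barriers}\label{sec_upper}

We return to a general $f$ satisfying Assumption \ref{ass_f}. Put $\bar r_n:=r_n\sqrt{\log n}$ if $\sigma_0=0$ and $k=3$, put $\bar r_n:=r_n\log n$ if $\sigma_0>0$ and $k=2$, and put $\bar r_n:=r_n$ otherwise.

\begin{theorem}\label{thm_upper}
Under Assumption \ref{ass_f}, for every $k\in\N\cup\{\infty\}$ there are barriers $\hat b=\hat b(\mathcal D_n)$ such that
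\[
\sup_{X\in\cC(\sigma_0,M)}\ \sup_{x\in\R}\ \{v_{\pi^{\hat b}}(x)-v(x)\}\leq K\bar r_n,\qquad n\geq2.
\]
\end{theorem}

The barrier is obtained by solving the problem of Section \ref{sec_barrier} with estimated ingredients. Define
\[
\nu_n(\diff z):=\frac1n\sum_{i=1}^ne^{-q\tau'_i}1_{\{\xi_i'\in\diff z\}},\qquad\beta_n:=\nu_n(\R),\qquad\hat\nu:=\frac\beta{\beta_n}\nu_n.
\]
Below we construct a continuous estimate $\hat G$ with $\hat G-G$ bounded, and a bounded right-continuous estimate $\hat g$.

If $\sigma_0=0$, let $\hat v\in\mathcal S$ solve $\hat v=\hat G+\hat\nu\cM\hat v$, and let $\hat b$ be its smallest minimizer on $[-B,B]$. If $\sigma_0>0$, let $\hat w$ be the bounded solution of $\hat w=\hat g+\hat\nu\hat w^+$, and let $\hat b:=\inf\{y\in[-B,B]:\hat w(y)\geq0\}$, with $\inf\varnothing:=B$. Both equations are solved by iterating a $\beta$-contraction.

\begin{proposition}\label{prop_stable}
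We have $D(\hat b)\leq2B/q$, and
\begin{align}
D(\hat b)&\leq K\big(\|\hat G-G\|+\|(\hat\nu-\nu)\cM v\|\big)&&\text{if }\sigma_0=0,\label{eq_stab0}\\
D(\hat b)&\leq K\big(\|\hat g-g\|+\|(\hat\nu-\nu)w^+\|\big)^2&&\text{if }\sigma_0>0.\label{eq_stab1}
\end{align}
\end{proposition}

\begin{proof}
The first bound holds because $v$ is $1/q$-Lipschitz. By the contraction property, $(1-\beta)\|\hat v-v\|$ and $(1-\beta)\|\hat w-w\|$ are bounded by the brackets in \eqref{eq_stab0} and \eqref{eq_stab1}, respectively. If $\sigma_0=0$, then $\hat v(\hat b)\leq\hat v(b^*)$, so $D(\hat b)\leq2\|\hat v-v\|$. If $\sigma_0>0$, Lemma \ref{lem_curv} shows that $w(b^*)=0$, and that $\hat w(y)$ has the sign of $y-b^*$ whenever $|y|\leq B$ and $c|y-b^*|>\|\hat w-w\|$. Hence $|\hat b-b^*|\leq K\|\hat w-w\|$. Finally, $D(\hat b)\leq K(\hat b-b^*)^2$ because $w$ is Lipschitz.
\end{proof}

We need two more lemmas. The first is a standard maximal inequality; see Appendix \ref{app_emp}.

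\begin{lemma}\label{lem_emp}
Let $\omega\geq0$ be bounded and Borel. Put $\mu(\diff z):=\E[\omega(\tau);\xi\in\diff z]$ and $\mu_n(\diff z):=n^{-1}\sum_{i=1}^n\omega(\tau'_i)1_{\{\xi'_i\in\diff z\}}$. For every convex $1$-Lipschitz function $F$,
\[
\E\|\mu_n^\circ F-\mu^\circ F\|^2\leq\frac{144}n\E[\omega(\tau)^2\xi^2],\qquad
\E\|\mu_nF'_+-\mu F'_+\|^2\leq\frac{144}n\E[\omega(\tau)^2].
\]
\end{lemma}

The second controls the frequencies that equidistant observations do not reveal. The function $\re\Psi$ may return to zero after it has been large, as it does for the sliding lattice, but it can be small only on a sparse set. The proof, in Appendix \ref{app_level}, is a level set argument in the style of Hal\'asz \cite{Hal}.

\begin{lemma}\label{lem_level}
For every L\'evy process and every $u_0>0$ with $\re\Psi(u_0)>0$,
\[
\int_{u_0}^\infty\frac{\diff u}{u^2(q+\re\Psi(u))}\leq\frac{16}{u_0\sqrt{q\re\Psi(u_0)}}.
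\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Conditioning on $\mathcal D_n$ in \eqref{eq_reg_up}, we see that it suffices to show $\E[D(\hat b)]\leq K\bar r_n$. Since $D(\hat b)$ is bounded, we may assume that $n$ is large, and we may discard events of probability $O(r_n)$.

(i) \emph{The error of $\hat\nu$.} The event $\{\beta_n<\beta/2\}$ has probability at most $K/n$ and is discarded. Let $F:=q\cM v$, so that $F'_+=qw^+$. Since $\hat\nu$ and $\nu$ have the same mass,
\[
(\hat\nu-\nu)F=\frac\beta{\beta_n}(\nu_n^\circ F-\nu^\circ F)+\Big(\frac\beta{\beta_n}-1\Big)\nu^\circ F.
\]
The same identity holds for $F'_+$ without the superscripts $\circ$. We have $\|\nu^\circ F\|+\|\nu F'_+\|\leq K$ and $\E[(\beta_n-\beta)^2]\leq1/n$. By Lemma \ref{lem_emp}, the terms involving $\hat\nu$ in \eqref{eq_stab0} and \eqref{eq_stab1} have mean square at most $K/n$ on the remaining event.

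(ii) \emph{Poisson and Erlang times.} Put $t_n:=n^{-1/k}$ and $\omega(t):=1_{\{t>t_n\}}a(t)/p_k(t)$. Since $\p(\tau>t)=e^{-kt}\sum_{j<k}(kt)^j/j!$, we have $\omega(t)\leq K(1+t^{1-k})$. With $\mu_n$ as in Lemma \ref{lem_emp}, define
\[
\hat G:=\frac{1-\beta}qf+\mu_n^\circ f,\qquad\hat g:=\mu_nf'_+.
\]
Here $\alpha-\mu=\int_0^{t_n}a(t)\p(X_t\in\cdot)\diff t$. The two biases are therefore at most $\int_0^{t_n}\E|X_t|\diff t\leq Kt_n^{3/2}$ and $t_n$. Using $\omega^2p_k=\omega a$ and $\E[X_t^2]\leq M^2(t+t^2)$ in Lemma \ref{lem_emp}, we get
\begin{align*}
\E\|\hat G-G\|^2&\leq Kt_n^3+\frac Kn\Big(1+\int_{t_n}^1t^{2-k}\diff t\Big),\\
\E\|\hat g-g\|^2&\leq Kt_n^2+\frac Kn\Big(1+\int_{t_n}^1t^{1-k}\diff t\Big).
\end{align*}
The first bound is of order $1/n$, $(\log n)/n$ or $n^{-3/k}$, according as $k\leq2$, $k=3$ or $k\geq4$. The second is of order $1/n$, $(\log n)/n$ or $n^{-2/k}$, according as $k=1$, $k=2$ or $k\geq3$. Proposition \ref{prop_stable} proves the theorem for $k<\infty$.

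(iii) \emph{Equidistant times: construction.} Put $L:=\log n$, $\Phi(u):=A(\Psi(u))$ and $m_\alpha:=\int z\,\alpha(\diff z)=\E[\xi]\int_0^1te^{-qt}\diff t$. Let $l:=(f'_+(\infty)+f'_+(-\infty))/2$. The representation $f(y)=f(0)+ly+\frac12\int(|y-z|-|z|)f''(\diff z)$ gives
\begin{equation}\label{eq_Gg}
\begin{aligned}
G(y)&=A(0)f(y)+lm_\alpha+\frac12\int H(y-z)f''(\diff z),\\
g(y)&=lA(0)+\frac12\int S(y-z)f''(\diff z),
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq_HS}
\begin{aligned}
H(y)&:=\int(|y+z|-|y|)\alpha(\diff z)=\frac2\pi\int_0^\infty\re\big[e^{iuy}(A(0)-\Phi(u))\big]\frac{\diff u}{u^2},\\
S(y)&:=\int{\rm sgn}(y+z)\alpha(\diff z)=\frac2\pi\int_0^\infty\im\big[e^{iuy}\Phi(u)\big]\frac{\diff u}u.
\end{aligned}
\end{equation}
The formula for $H$ follows from $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}\diff u$. The formulas for $g$ and $S$ are used only when $\sigma_0>0$. In that case $\alpha$ has a density, $\Phi(u)=O(u^{-2})$, and the formula for $S$ is the usual inversion formula.

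Let $\phi:=e^{-\Psi}$, $\hat\phi(u):=n^{-1}\sum_je^{iu\xi'_j}$, and
\[
\hat u:=L\wedge\inf\{u\geq0:|\hat\phi(u)|\leq n^{-1/4}\}.
\]
On $[0,\hat u]$, let $\hat\Psi$ be the continuous branch of $-\log\hat\phi$ with $\hat\Psi(0)=0$; note that $\re\hat\Psi\geq0$. Let $\hat m_\alpha$ be $m_\alpha$ with $\E[\xi]$ replaced by the sample mean. Set
\[
\hat\Phi(u):=\begin{cases}A(0)+i\hat m_\alpha u,&0\leq u\leq1/L,\\ A(\hat\Psi(u)),&1/L<u\leq\hat u,\\0,&\text{otherwise.}\end{cases}
\]
Define $\hat H$, $\hat S$, $\hat G$ and $\hat g$ by substituting $\hat\Phi$ and $\hat m_\alpha$ in \eqref{eq_HS} and \eqref{eq_Gg}. The integrals $\int_0^{1/L}u^{-1}\sin(uy)\diff u$ are bounded uniformly in $y$ and $L$, so $\hat H$ and $\hat S$ are bounded and continuous.

(iv) \emph{Equidistant times: the error.} We have $\E\sup_{[0,L]}|\hat\phi-\phi|\leq\int_0^L\E|\hat\phi'(u)-\phi'(u)|\diff u\leq MLn^{-1/2}$. After discarding an event of probability $O(Ln^{-1/8})$, we may thus assume that
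\[
\sup_{[0,L]}|\hat\phi-\phi|\leq n^{-3/8}\qquad\text{and}\qquad|\hat m_\alpha-m_\alpha|\leq n^{-3/8}.
\]
If $\hat u<L$, then $|\phi(\hat u)|\leq2n^{-1/4}$, so $\re\Psi(\hat u)\geq L/5$. Since $\re\Psi(u)\leq M^2u^2/2$, it follows that $\hat u\geq c\sqrt L$. This is also true if $\hat u=L$. We split the integrals for $\hat H-H$ and $\hat S-S$ into three ranges.

On $[0,1/L]$ we have $|\Phi(u)-A(0)-im_\alpha u|\leq Ku^2$. By the boundedness of the sine integral, this range contributes at most $K(1/L+n^{-3/8})$ to either difference.

On $[0,\hat u]$ we have $|\phi/\hat\phi-1|\leq n^{-1/8}\leq1/2$. By continuity, $\hat\Psi-\Psi$ is the principal logarithm of $\phi/\hat\phi$, and so $|\hat\Psi-\Psi|\leq2n^{-1/8}$. The function $A$ is Lipschitz on the right half-plane. Hence the range $(1/L,\hat u]$ contributes at most $KLn^{-1/8}$ to either difference.

By \eqref{eq_A}, the range $(\hat u,\infty)$ contributes to $\hat H-H$ at most $\int_{\hat u}^\infty u^{-2}(q+\re\Psi(u))^{-1}\diff u$. If $\hat u=L$, this is at most $1/(qL)$. If $\hat u<L$, it is at most $K/(\hat u\sqrt L)\leq K/L$ by Lemma \ref{lem_level}. When $\sigma_0>0$, the same range contributes to $\hat S-S$ at most $\int_{\hat u}^\infty2\sigma_0^{-2}u^{-3}\diff u\leq K/L$.

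As $f''$ is a finite measure, we obtain $\|\hat G-G\|\leq K/L$, and also $\|\hat g-g\|\leq K/L$ when $\sigma_0>0$. Proposition \ref{prop_stable} completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}

For convex Lipschitz costs, the optimal Poissonian strategy of \cite{NY} can be learned from the observations at the control opportunities with regret $O(n^{-1/2})$, uniformly under a second moment bound. For the cost $c_+x^++c_-x^-$ this rate cannot be improved. For the same cost it cannot be extended to Erlang times with four or more phases, and for equidistant times the best possible order is $1/\log n$. These conclusions concern an unknown process. They do not contradict the accuracy of the Poissonian approximation when the law is known.

We have not closed the logarithmic gaps in the two critical cases, $k=3$ with $\sigma_0=0$ and $k=2$ with $\sigma_0>0$. Our lower bounds also use the kink of $f$ and a class that allows jumps of both signs, with no common bound on their size. It would be of interest to find the rates for smooth costs, for uniformly bounded jumps, and for the spectrally negative model of \cite{PYB}.

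\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem_sign}}\label{app_sign}
The limits below follow from Chebyshev's inequality and dominated convergence, and they are uniform over processes with ${\rm Var}(X_1)\leq4$. As $\E[X_1]\to\infty$, \eqref{eq_w} and \eqref{eq_g} give
\[
w(-1)\geq g(-1)\to(1-\kappa)A(0)>0.
\]
Since $w$ is nondecreasing and at most $1/q$, we have $\nu w^+(1)\leq\beta w(1)^++\nu((0,\infty))/q$. Hence, as $\E[X_1]\to-\infty$,
\[
w(1)-\beta w(1)^+\leq g(1)+\nu((0,\infty))/q\to-\kappa A(0)<0.
\]
The left side is negative only if $w(1)<0$. Both claims now follow from the monotonicity of $w$. \qed

\subsection{Proof of Lemma \ref{lem_tv}}\label{app_tv}
Let $t>0$ in case (II) and $t=1$ in case (III). Then $X^0_t/\delta$ and $X^1_t/\delta$ both have densities, with respect to counting measure on $\Z$ if $\sigma_0=0$ and Lebesgue measure if $\sigma_0=1$. Put $\zeta:=\phi^1_t-\phi^0_t$. The Cauchy--Schwarz inequality with the weight $1+z^2$ and Plancherel's identity show that the total variation distance between the two laws is at most
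\[
K\left(\int_I\big(|\zeta(\theta)|^2+|\zeta'(\theta)|^2\big)\diff\theta\right)^{1/2}.
\]
The function $\zeta$ vanishes on $[-1,1]$. Let $\lambda:=t/\delta^2$ and suppose that $\lambda\geq1$. We have $|\psi'(\theta)|\leq K|\theta|$, and $s_1'$ and $s_2'$ are bounded. So \eqref{eq_decay} gives
\[
|\zeta(\theta)|+|\zeta'(\theta)|\leq K\lambda|\theta|e^{-c\lambda\theta^2},\qquad\theta\in I,\ |\theta|\geq1.
\]
The distance is therefore at most $Ke^{-c\lambda}$. After enlarging $K$, this also holds for $\lambda<1$. Integrating over the law of $\tau$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem_emp}}\label{app_emp}
Both norms are of the form
\[
\sup_{y\in\mathbb Q}\Big|\frac1n\sum_{i=1}^nV_ih_y(\xi'_i)-\E[V_1h_y(\xi'_1)]\Big|,
\]
where each $h_y$ is nondecreasing with $|h_y|\leq1$. For the first norm, take $V_i=\omega(\tau'_i)\xi'_i$ and $h_y(z)=(F(y+z)-F(y))/z$, with $h_y(0):=F'_+(y)$. For the second, take $V_i=\omega(\tau'_i)$ and $h_y(z)=F'_+(y+z)$.

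Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs. By the symmetrization inequality \cite[Lemma 2.3.1]{VW}, the second moment of the supremum is at most $4n^{-2}\E\sup_y|\sum_i\epsilon_iV_ih_y(\xi'_i)|^2$. Condition on the sample and relabel it so that $\xi'_1\leq\dots\leq\xi'_n$. Summation by parts gives
\[
\Big|\sum_{i=1}^n\epsilon_iV_ih_y(\xi'_i)\Big|\leq3\max_{j\leq n}\Big|\sum_{i\leq j}\epsilon_iV_i\Big|.
\]
By Doob's inequality, the maximum has conditional second moment at most $4\sum_iV_i^2$. The bound $144\,\E[V_1^2]/n$ follows. \qed

\subsection{Proof of Lemma \ref{lem_level}}\label{app_level}
Let $\varrho:=\sqrt{\re\Psi}$, which is continuous and even, with $\varrho(0)=0$. Since $2\varrho(u)^2=\sigma^2u^2+\int|1-e^{iuz}|^2\Pi(\diff z)$, Minkowski's inequality shows that $\varrho$ is subadditive. Consequently $|\varrho(u+u')-\varrho(u')|\leq\varrho(u)$.

Let $J$ be an interval of length $u_0$, and put $E_s:=\{u\in J:\varrho(u)\leq s\}$ for $s>0$. For each integer $j$ with $0\leq3sj\leq\varrho(u_0)$, choose $z_j\in[0,u_0]$ such that $\varrho(z_j)=3sj$. There are at least $\varrho(u_0)/(3s)$ such integers. On $E_s+z_j$ we have $|\varrho-3sj|\leq s$, so these translates are disjoint. They all lie in one interval of length $2u_0$. Hence the Lebesgue measure of $E_s$ satisfies $|E_s|\leq6su_0/\varrho(u_0)$, and
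\[
\int_J\frac{\diff u}{q+\varrho(u)^2}=\int_0^\infty|E_s|\frac{2s}{(q+s^2)^2}\diff s\leq\frac{3\pi u_0}{\sqrt q\,\varrho(u_0)}.
\]
Apply this to $J=[ju_0,(j+1)u_0]$, multiply by $(ju_0)^{-2}$, and sum over $j\geq1$. The resulting constant is $\pi^3/2<16$. \qed

\end{document}
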